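# Distributed $p$-Norm Optimization over Arbitrary Graphs: Locality and the Sobolev Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**—Motee and Jadbabaie conjectured that the spatial locality of quadratic programs persists when the cost is a $p$-norm of a spatially decaying (SD) operator. We determine the extent to which this is true for $1<p<\infty$, $p\ne2$. We assume bounded data, a cost operator with an SD left inverse, a constraint operator with an SD right inverse, and sufficiently fast decay of the couplings. Exponential decay on a graph of uniformly subexponential growth suffices. We prove that the worst-case influence of a cofinite set of nodes on the optimal decision at another node is, up to constants, a power of the $q$-capacity between them, where $1/q=|1/p-1/2|$. The lower bound holds on every connected graph of bounded degree, without constraints, for a fixed nearest-neighbor operator. Consequently, exponential decay is not inherited for any $p\neq2$ in this range, and on $\mathbb Z^d$ locality holds for the whole class if and only if $|1/p-1/2|\le 1/d$. On $\mathbb Z^d$ we also obtain the exact orders of the truncation error and of the sup-norm modulus of continuity of the solution.

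## I. INTRODUCTION

An agent in a large network usually sees only the data of nearby agents. It can approximate its part of a centralized optimal solution only if that part depends weakly on distant data. This property underlies spatial truncation of control laws and many decomposition algorithms.

In [1], Motee and Jadbabaie studied quadratic programs whose couplings are given by the spatially decaying (SD) operators of [2]. For a fixed set of active constraints whose rows form an onto operator, they found that the kernel of the solution inherits the decay of the couplings. They concluded with the conjecture that similar results hold when the cost is a $p$-norm of an SD operator, with $p$ different from $1$, $2$ and $\infty$.

Later work has covered many nonquadratic costs. In [3], exponential decay of sensitivity is proved for nonlinear programs under uniform second-order and constraint regularity. In [4], the sensitivity of strongly convex network flow problems is expressed through a weighted Laplacian. The authors of [5] and [6] build distributed algorithms on the locality of smooth, strongly convex problems. In these works the decay rate is controlled by a condition number. For a $p$-norm no such number is available, since the curvature of $|t|^p$ at $t=0$ is zero if $p>2$ and infinite if $p<2$. Best approximation in $\ell_p$ is known to be Hölder continuous in the $\ell_p$ norm [7], but this gives no spatial information.

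The aim here is to settle the conjecture for the class described in Section III: bounded data, sufficiently fast decay of the couplings, a left invertible cost operator and a right invertible constraint operator. Put $m=\max(p,2)$ and $1/q=|1/p-1/2|$. We show that the worst-case influence of a cofinite set $S$ on a node $k$ has order $\mathrm{Cap}_q(k,S)^{1/m}$. On $\mathbb Z^d$ the outcome is as follows.

| Range of $p\ne2$ | Worst-case influence at distance $r$ |
|---|---|
| $\lvert 1/p-1/2\rvert<1/d$ | $r^{-(q-d)/m}$ |
| $\lvert 1/p-1/2\rvert=1/d$ | $(\log r)^{-(q-1)/m}$ |
| $\lvert 1/p-1/2\rvert>1/d$ | no decay |

For $d\ge3$, locality therefore holds exactly between the Sobolev exponent $2d/(d-2)$ and its conjugate $2d/(d+2)$. In three dimensions the range is $6/5\le p\le6$. Outside it, changing the data at one arbitrarily distant node can move the solution by a fixed amount. This happens for an unconstrained problem with a well-conditioned, translation invariant, nearest-neighbor operator.

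Several tools are borrowed. Testing with a high power of a cutoff and applying Young's inequality is standard for semilinear elliptic equations [8], [9]. Deducing sup-norm bounds from slowly varying weights is familiar from the analysis of least squares projections; see [10] for the classical stability result. Nonlinear capacities and flows are treated in [11], and flows built from random paths in [12]. Our extremal construction is related to the ground state transform. The exponent $|1/p-1/2|$ also occurs in an iteration bound for $\ell_p$ regression [13].

Sections II and III give the notation and the problem. Section IV proves a comparison inequality for optimal solutions, and Section V constructs the extremal problems. Section VI combines the two and treats truncation, robustness and receding horizon control.

## II. PRELIMINARIES

Let $\mathbb G$ be a finite or countable connected graph with degrees at most $N$ and graph distance $\mathrm{dis}$. We write $u\sim v$ for adjacent nodes. A signal $x=(x_k)_{k\in\mathbb G}$ has at most $n$ real coordinates at each node. The Euclidean norm of a block is $|x_k|$, while $\|x\|_p$ is the usual $p$-norm over all coordinates. The blocks of an operator $\mathcal Q$ are $[\mathcal Q]_{ki}$. A real function on $\mathbb G$ is identified with the operator of multiplication by it. A prime on an exponent denotes its conjugate.

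Throughout, $1<p<\infty$, $p\neq2$, and

$$s=\min(p,2),\qquad m=\max(p,2),\qquad \frac1q=\frac1s-\frac1m .$$

Thus $2<q<\infty$ and

$$\frac1{s'}+\frac1m+\frac1q=1. \tag{1}$$

*Definition 1:* The energy of $\zeta:\mathbb G\to\mathbb R$ is $\mathcal E(\zeta)=\sum|\zeta_u-\zeta_v|^q$, summed over the edges. If $S$ is nonempty, $\mathbb G\setminus S$ is finite and $k\notin S$, then

$$\mathrm{Cap}_q(k,S)=\min\{\mathcal E(\zeta):\ \zeta_k=1,\ \zeta=0\text{ on }S\}.$$

By truncation, a minimizer takes its values in $[0,1]$.

As in [1], a coupling characteristic function is a nondecreasing continuous function $\chi:[0,\infty)\to[1,\infty)$ with $\chi(0)=1$ and $\chi(t+t')\le\chi(t)\chi(t')$. We abbreviate $\chi_{ki}=\chi(\mathrm{dis}(k,i))$.

*Definition 2:* The SD norm $\|\mathcal Q\|^*$ is the supremum of all row sums and column sums of the array

$$\|[\mathcal Q]_{ki}\|\,(1+\mathrm{dis}(k,i))^q\,\chi_{ki}.$$

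This norm is submultiplicative, and an operator with finite SD norm is bounded on every $\ell_t$, $1\le t\le\infty$.

## III. PROBLEM SETUP

We consider the problem

$$\min_{x\in\ell_p}\ \|\mathcal Ax-b\|_p^p\qquad\text{subject to: }\ \mathcal Gx-c\in Z. \tag{2}$$

Here $b,c\in\ell_p$ are the data, and $Z=\prod_kZ_k$, where each $Z_k$ is closed, convex and contains $0$. Nonpositive orthants give $\mathcal Gx\preceq c$. Equalities, boxes and matrix inequalities within a node are also allowed.

*Assumption 1:* The function $\chi$ is convex, and for every $\varepsilon>0$,

$$\Gamma(\varepsilon)=\sup_k\sum_i\chi(\varepsilon\,\mathrm{dis}(k,i))^{-1}<\infty .$$

*Assumption 2:* There are operators $\mathcal L,\mathcal R$ with $\mathcal{LA}=\mathcal I$ and $\mathcal{GR}=\mathcal I$. The SD norms of $\mathcal A,\mathcal G,\mathcal L,\mathcal R$ and the numbers $\|b\|_\infty,\|c\|_\infty$ are at most $K$, where $K\ge1$.

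Assumption 1 holds for $\chi(t)=e^{\alpha t}$ on graphs of uniformly subexponential growth, and for $\chi(t)=(1+t)^\alpha$, $\alpha>d$, on $\mathbb Z^d$. Suppose that the growth is uniformly subexponential, that $\mathcal A,\mathcal G$ are bounded and of finite range, and that $\mathcal A^*\mathcal A$ and $\mathcal{GG}^*$ are uniformly positive definite. Then the inverses of these two products decay exponentially [14], [3], so $\mathcal L$ and $\mathcal R$ exist for small $\alpha$.

We require all of $\mathcal G$ to be onto, which is stronger than the hypothesis on active rows in [1]. Our lower bounds use no constraints, so they apply under either hypothesis.

The feasible set of (2) is closed and convex and contains $\mathcal Rc$. The cost is strictly convex and coercive. Hence there is a unique solution $x$. With $\phi(t)=|t|^{p-2}t$ applied to each coordinate, it satisfies

$$\langle\phi(\mathcal Ax-b),\mathcal A(y-x)\rangle\ge0\quad\text{for every feasible }y. \tag{3}$$

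*Definition 3:* The influence $\mathrm{Inf}(k,S)$ is the supremum of $|x_k-x'_k|$ over the solutions for data $(b,c)$ and $(b',c')$ that have sup norm at most $1$ and agree outside $S$.

The notation $\lesssim$ hides a constant, and $\asymp$ means that it holds in both directions. In upper bounds the constant depends only on $p,n,K,\chi$ and the function $\Gamma$. In Section V it depends only on $p$, $N$ and a flow parameter $L$. On $\mathbb Z^d$ it may also depend on $d$. It never depends on the number of nodes, on $k$ or on $S$.

## IV. COMPARISON OF OPTIMAL SOLUTIONS

Assumptions 1 and 2 are in force in this section.

### A. Cutoff Estimates

*Lemma 1:* Let $\|\mathcal Q\|^*\lesssim1$, and let $\zeta:\mathbb G\to[0,1]$ have finite support. Then

$$\sum_{k,i}\|[\mathcal Q]_{ki}\|\,|\zeta_k-\zeta_i|^q\lesssim\mathcal E(\zeta). \tag{4}$$

If $\|u\|_\infty\lesssim1$ and $t\in\{s,m\}$, then also

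$$\sum_k\zeta_k^q|(\mathcal Qu)_k|^t\lesssim\sum_k\zeta_k^q|u_k|^t+\mathcal E(\zeta). \tag{5}$$

*Proof:* Join each pair $k,i$ by a geodesic. By Hölder's inequality, $|\zeta_k-\zeta_i|^q$ is at most $\mathrm{dis}(k,i)^{q-1}$ times the energy of $\zeta$ on that geodesic. Fix $k$ and an edge $e$. Every $i$ whose geodesic uses $e$ has $\mathrm{dis}(k,i)\ge\mathrm{dis}(k,e)$. The sum of $\|[\mathcal Q]_{ki}\|\mathrm{dis}(k,i)^{q-1}$ over these $i$ is therefore at most $\|\mathcal Q\|^*/\chi(\mathrm{dis}(k,e))$. Summing over $k$ gives at most $2\Gamma(1)\|\mathcal Q\|^*$, which proves (4).

Jensen's inequality gives $|(\mathcal Qu)_k|^t\lesssim\sum_i\|[\mathcal Q]_{ki}\||u_i|^t$. Now use $\zeta_k^q\le2^q(\zeta_i^q+|\zeta_k-\zeta_i|^q)$ and (4) to obtain (5). ■

For $\eta:\mathbb G\to[0,1]$, define

$$\mathcal T_\eta=\eta+\mathcal R(\eta\mathcal G-\mathcal G\eta).$$

Then $\mathcal{GT}_\eta=\eta\mathcal G$. This identity lets us interpolate between two feasible points with a coefficient that varies from node to node.

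Let $M_{ki}$ be $\delta_{ki}$ plus the sum of $\|[\mathcal Q]_{ki}\|+\|[\mathcal Q]_{ik}\|$ over $\mathcal Q\in\{\mathcal A,\mathcal G,\mathcal L,\mathcal{AR}\}$. Then $\|M\|^*\lesssim1$. For a quadruple of nodes $\pi=(i,l,j,h)$, put $W_\pi=M_{il}M_{lj}M_{jh}$.

*Lemma 2:* Let $w\in\ell_p$, $u=\mathcal Aw$ and $\xi\in\ell_{p'}$. If $\langle\xi,\mathcal{AT}_\eta w\rangle\le0$, then

$$\sum_i\eta_i\langle\xi_i,u_i\rangle\le2\sum_\pi W_\pi\,|\xi_i|\,|\eta_l-\eta_j|\,|u_h|. \tag{6}$$

*Proof:* We have

$$\mathcal{AT}_\eta w-\eta u=(\mathcal A\eta-\eta\mathcal A)w+\mathcal{AR}(\eta\mathcal G-\mathcal G\eta)w .$$

Block $i$ of either term has norm at most $\sum_{l,j}M_{il}M_{lj}|\eta_l-\eta_j||w_j|$; for the first term use $l=i$. Since $w=\mathcal Lu$, we also have $|w_j|\le\sum_hM_{jh}|u_h|$. Pairing with $\xi$ proves (6). ■

### B. A Uniform Bound

The substitution

$$\tilde x=x-\mathcal Rc,\qquad\tilde b=b-\mathcal{AR}c \tag{7}$$

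reduces (2) to the case $c=0$, with $\|\tilde b\|_\infty\lesssim1$.

*Lemma 3:* The solution of (2) satisfies $\|x\|_\infty\lesssim1$.

*Proof:* By (7), assume $c=0$. Fix $k$ and put $\eta_i=\chi(\varepsilon\,\mathrm{dis}(k,i))^{-1}$, where $0<\varepsilon\le1$. The point $x-\mathcal T_\eta x$ is feasible, since its image under $\mathcal G$ is $(1-\eta)\mathcal Gx$ and $0\in Z$. By (3), Lemma 2 applies with $u=\mathcal Ax$, $r=u-b$ and $\xi=\phi(r)$.

Submultiplicativity gives $\eta_l\le\chi(\varepsilon\,\mathrm{dis}(l,j))\eta_j$ for all $l,j$. Convexity gives $\chi(\varepsilon t)-1\le\varepsilon\chi(t)$. Hence

$$|\eta_l-\eta_j|\le\varepsilon\chi_{lj}\min(\eta_l,\eta_j)\le\varepsilon\,\chi_{il}\chi_{lj}\chi_{jh}\,\eta_i^{1/p'}\eta_h^{1/p}.$$

Insert this in (6) and apply Young's inequality. We obtain

$$\sum_i\eta_i\langle\phi(r_i),r_i+b_i\rangle\lesssim\varepsilon\sum_i\eta_i(|r_i|^p+|b_i|^p),$$

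with a constant independent of $\varepsilon$. All sums are finite because $r,b\in\ell_p$. For a sufficiently small fixed $\varepsilon$, it follows that

$$|r_k|^p\le\sum_i\eta_i|r_i|^p\lesssim\sum_i\eta_i|b_i|^p\lesssim\Gamma(\varepsilon).$$

Thus $r$ is uniformly bounded, and so is $x=\mathcal L(r+b)$. ■

### C. The Comparison Inequality

*Theorem 1:* Suppose that Assumptions 1 and 2 hold. Let $x,x'$ solve (2) for $(b,c,Z)$ and $(b',c',Z')$. Let $\zeta:\mathbb G\to[0,1]$ have finite support, and suppose that $Z_i=Z_i'$ whenever $\zeta_i>0$. Then

$$\sum_i\zeta_i^q|x_i-x'_i|^m\lesssim\sum_i\zeta_i^q\big(|b_i-b_i'|^s+|c_i-c_i'|^s\big)+\mathcal E(\zeta). \tag{8}$$

*Proof:* By (7) and (5), it suffices to treat $c=c'=0$. Here we use that $|t|^m\lesssim|t|^s$ for bounded $t$. Put

$$w=x-x',\quad u=\mathcal Aw,\quad e=b-b',\quad \xi=\phi(\mathcal Ax-b)-\phi(\mathcal Ax'-b').$$

These signals are uniformly bounded by Lemma 3. The two residuals differ by $u-e$.

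For real $t,t'$ in a bounded interval, $\phi$ is increasing and

$$|t-t'|^{m-1}\lesssim|\phi(t)-\phi(t')|\lesssim|t-t'|^{s-1}.$$

Consequently,

$$|\xi_i|^{s'}+|u_i-e_i|^m\lesssim\langle\xi_i,u_i-e_i\rangle .$$

We apply Young's inequality to $|\xi_i||e_i|$ and use $|e_i|^m\lesssim|e_i|^s$. With $\eta=\zeta^q$, this gives

$$X:=\sum_i\eta_i\big(|\xi_i|^{s'}+|u_i|^m\big)\le C\sum_i\eta_i\langle\xi_i,u_i\rangle+C\sum_i\eta_i|e_i|^s. \tag{9}$$

The number $X$ is finite because $\zeta$ has finite support.

The point $x-\mathcal T_\eta w$ is feasible for the first problem, since its image under $\mathcal G$ is $(1-\eta)\mathcal Gx+\eta\mathcal Gx'$. Likewise, $x'+\mathcal T_\eta w$ is feasible for the second. Adding the two inequalities (3) gives $\langle\xi,\mathcal{AT}_\eta w\rangle\le0$, so (6) holds.

For $\pi=(i,l,j,h)$, let $z_\pi$ be the largest of the four values of $\zeta$, and let

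$$o_\pi=|\zeta_i-\zeta_l|+|\zeta_l-\zeta_j|+|\zeta_j-\zeta_h|.$$

Then $|\eta_l-\eta_j|\le qz_\pi^{q-1}o_\pi$. By (1), $q-1=q/s'+q/m$. Young's inequality with the three exponents in (1) shows that, for every $\varepsilon>0$,

$$|\xi_i||\eta_l-\eta_j||u_h|\le\varepsilon z_\pi^q|\xi_i|^{s'}+\varepsilon z_\pi^q|u_h|^m+C_\varepsilon o_\pi^q .$$

We have $z_\pi\le\zeta_i+o_\pi$ and $z_\pi\le\zeta_h+o_\pi$, and $\xi,u$ are bounded. The right side is therefore at most

$$2^q\varepsilon\big(\eta_i|\xi_i|^{s'}+\eta_h|u_h|^m\big)+C'_\varepsilon o_\pi^q .$$

Multiply by $W_\pi$ and sum. The row and column sums of $M$ are bounded, and (4) gives $\sum_\pi W_\pi o_\pi^q\lesssim\mathcal E(\zeta)$. Hence

$$\sum_i\eta_i\langle\xi_i,u_i\rangle\le C\varepsilon X+C''_\varepsilon\,\mathcal E(\zeta).$$

For small $\varepsilon$, (9) yields $X\lesssim\sum_i\eta_i|e_i|^s+\mathcal E(\zeta)$. Applying (5) to $w=\mathcal Lu$ completes the proof. ■

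## V. EXTREMAL PROBLEMS

In this section $\mathbb G$ is any connected graph of bounded degree. No growth condition is needed.

### A. Two Fixed Operators

Put $\Lambda=N+1$. Since at most $N^t$ nodes lie at distance $t$ from a given node,

$$\sum_v\Lambda^{-2\,\mathrm{dis}(u,v)}\le2. \tag{10}$$

Define an operator $\mathcal D$ on scalar signals. The following rows are located at node $v$:

- the *node row* $(\mathcal Dw)_v=w_v$;
- the *edge rows* $(\mathcal Dw)_{(u,v,j)}=\Lambda^{-j}w_u-w_v$, for $u\sim v$ and $j\in\{0,1\}$.

For a vector $y$ indexed by the rows, $y_v$ denotes its entry in the node row of $v$. Let

$$\mathcal A_+=\begin{bmatrix}\mathcal D\\ \mathcal D\end{bmatrix},\qquad \mathcal A_-=\begin{bmatrix}\mathcal I\\ \mathcal I\\ \mathcal D^*\end{bmatrix}.$$

Both operators couple only nearest neighbors. Both have a left inverse that selects rows at each node. They depend only on the graph and are translation invariant on $\mathbb Z^d$.

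The *extremal problem* is (2) without constraints, with $\mathcal A=\mathcal A_+$ if $p>2$ and $\mathcal A=\mathcal A_-$ if $p<2$.

The duplicated rows allow the data to act as switches. A pair of equal rows with value $t$ and data $(0,0)$ costs $2|t|^p$. With data $(1,-1)$, it costs $2+H(t)$, where $H(t)=|t-1|^p+|t+1|^p-2$. Comparing the power means of orders $p$ and $2$, and using convexity, gives

$$H(t)\ge2t^2\quad(p>2),\qquad\qquad0\le H(t)\le2t^2\quad(p<2). \tag{11}$$

The data can thus choose, row by row, between the exponents $2$ and $p$.

### B. Flows

*Definition 4:* Let $k\notin S$. Let $f$ be a finitely supported antisymmetric function on the oriented edges, and put $\operatorname{div}f(v)=\sum_{u\sim v}f(v,u)$. We call $f$ an *$L$-admissible flow of strength $F>0$* from $k$ to $S$ if $\operatorname{div}f(k)=F$, $\operatorname{div}f=0$ outside $S\cup\{k\}$, and

$$F\le L,\qquad\max|f|\le LF,\qquad\sum_{\text{edges}}|f|^{q'}\le LF .$$

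Put $\nu=\max(p,p')$, so that $1/\nu=1/2-1/q$. Put $\bar f_v=\max_{u\sim v}|f(v,u)|$.

*Lemma 4:* For an $L$-admissible flow, there are a positive function $a$ on $\mathbb G$ and a finitely supported vector $y$, indexed by the rows of $\mathcal D$, with the following properties.

(i) $\mathcal D^*y=0$, $a_k\asymp F^{1/m}$ and $a_k|y_k|=F$.

(ii) $y_v=0$ for $v\notin S\cup\{k\}$, and $(\mathcal Da)_e=0$ for every edge row $e$ with $y_e\ne0$.

(iii) For every node $v$ and every row $e$ located at $v$,

$$a_v\lesssim F^{1/m}\Lambda^{-\mathrm{dis}(k,v)}+\max_u\bar f_u^{\,q'/\nu}\Lambda^{-\mathrm{dis}(u,v)},\qquad |y_e|\lesssim\bar f_v^{\,q'/2}+F^{1/2}\Lambda^{-\mathrm{dis}(k,v)} .$$

(iv) $\|a\|_\nu^\nu\lesssim F$ and $\|y\|_2^2\lesssim F$.

*Proof:* See the Appendix. ■

### C. Transmission of a Perturbation

Let $\lambda_v=a_v$ if $p>2$. If $p<2$, let $\lambda_v$ be the largest $|y_e|$ among the rows located at $v$.

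*Theorem 2:* Let $f$ be an $L$-admissible flow of strength $F$ from $k$ to $S$. Let $g:\mathbb G\to[0,1]$ satisfy $g_k=1$. There are finitely supported data $b,b'$, of sup norm at most $1$, for which the solutions of the extremal problem satisfy

$$|x_k-x_k'|\gtrsim F^{1/m}.$$

The data have the following further properties.

(a) If $g\equiv1$, then $b=b'$ outside $S$.

(b) If $g=0$ on $S$, then $\|b-b'\|_\infty\lesssim\sup_{u\sim v}|g_u-g_v|\lambda_v$.

*Proof:* Take $a,y$ from Lemma 4, and let $\delta>0$ be a small constant. The data below have sup norm at most $2$ when $\delta$ is small. Halving them halves the solutions.

*Case $p>2$.* Let $\Sigma$ be the support of $y$ with the node row of $k$ removed. Put $w^\circ=\delta ga$. Let $t$ equal $\mathcal Dw^\circ$ on $\Sigma$ and $0$ elsewhere. Take

$$b=(t+1_\Sigma,\ t-1_\Sigma),\qquad b'=(1_\Sigma,\ -1_\Sigma).$$

The cost for $b'$ is an even function, so $x'=0$. Up to an additive constant, the cost for $b$ at a point $w$ is

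$$\sum_{e\in\Sigma}H\big((\mathcal D(w-w^\circ))_e\big)+2\sum_{e\notin\Sigma}|(\mathcal Dw)_e|^p .$$

At $w^\circ$ this is $\lesssim\delta^p\|a\|_p^p\lesssim\delta^pF$. By optimality and (11),

$$\sum_{e\in\Sigma}(\mathcal D(x-w^\circ))_e^2\lesssim\delta^pF .$$

Since $\langle y,\mathcal D(x-w^\circ)\rangle=0$, the Cauchy–Schwarz inequality gives

$$|y_k|\,|x_k-\delta a_k|\lesssim\|y\|_2(\delta^pF)^{1/2}\lesssim\delta^{p/2}F=\delta^{p/2}a_k|y_k| .$$

Because $p/2>1$, a small fixed $\delta$ gives $x_k\ge\delta a_k/2\gtrsim F^{1/p}$.

By (ii), on an edge row $(u,v,j)\in\Sigma$ the entry of $t$ is $\delta a_v(g_u-g_v)$. The other rows of $\Sigma$ are node rows of $S$, where the entry is $\delta g_va_v$. This proves (a) and (b).

*Case $p<2$.* The variables are now indexed by the rows of $\mathcal D$. Let $\Sigma$ be the support of $y$ with the node rows of $S$ removed. For $e\in\Sigma$ located at $v$, put $z^\circ_e=\delta g_vy_e$. Put $z^\circ=0$ elsewhere. Take

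$$b=(1_\Sigma,\,-1_\Sigma,\,\mathcal D^*z^\circ),\qquad b'=(1_\Sigma,\,-1_\Sigma,\,0).$$

Again $x'=0$. Up to an additive constant, the cost for $b$ at $z$ is

$$\sum_{e\in\Sigma}H(z_e)+2\sum_{e\notin\Sigma}|z_e|^p+\|\mathcal D^*(z-z^\circ)\|_p^p .$$

At $z^\circ$ this is at most $2\delta^2\|y\|_2^2\lesssim\delta^2F$. Since $H\ge0$, optimality gives

$$\sum_{e\notin\Sigma}|x_e|^p+\|\mathcal D^*(x-z^\circ)\|_p^p\lesssim\delta^2F .$$

Write $x_{(k)}$ for the coordinate of $x$ indexed by the node row of $k$. By (ii),

$$\langle a,\mathcal D^*(x-z^\circ)\rangle=a_k(x_{(k)}-\delta y_k)+\sum_{e\notin\Sigma}(\mathcal Da)_ex_e .$$

Here $\nu=p'$, so Hölder's inequality and (iv) give

$$a_k|x_{(k)}-\delta y_k|\lesssim F^{1/p'}(\delta^2F)^{1/p}=\delta^{2/p}a_k|y_k| .$$

Because $2/p>1$, a small fixed $\delta$ gives $|x_{(k)}|\ge\delta|y_k|/2\gtrsim F^{1/2}$.

If $g\equiv1$, then $z^\circ-\delta y$ is supported on the node rows of $S$. Hence $\mathcal D^*z^\circ$ is supported on $S$, which proves (a). If $g=0$ on $S$, let $v(e)$ be the location of $e$. Using $\mathcal D^*y=0$, we get

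$$(\mathcal D^*z^\circ)_u=\delta\sum_e\mathcal D_{eu}\,(g_{v(e)}-g_u)\,y_e ,$$

which proves (b). ■

## VI. ANALYSIS OF SPATIAL LOCALITY

### A. Arbitrary Graphs

We can now state the main result.

*Theorem 3:* Let $1<p<\infty$, $p\ne2$. Let $S$ be nonempty with finite complement, and let $k\notin S$.

(a) Under Assumptions 1 and 2, problem (2) satisfies
$$\mathrm{Inf}(k,S)\lesssim\mathrm{Cap}_q(k,S)^{1/m}.$$

(b) On every connected graph of bounded degree, the extremal problem satisfies
$$\mathrm{Inf}(k,S)\gtrsim\mathrm{Cap}_q(k,S)^{1/m},$$
with a constant depending only on $p$ and $N$.

*Proof:* Let $h$ be a minimizer in Definition 1. Part (a) is (8) with $\zeta=h$.

For (b), put $f(u,v)=|h_u-h_v|^{q-2}(h_u-h_v)$. Optimality of $h$ gives $\operatorname{div}f=0$ outside $S\cup\{k\}$. Summation by parts gives

$$F:=\operatorname{div}f(k)=\sum_vh_v\operatorname{div}f(v)=\mathcal E(h)=\sum_{\text{edges}}|f|^{q'} .$$

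Thus $F=\mathrm{Cap}_q(k,S)>0$. Testing with the indicator of $k$ shows that $F\le N$.

For $0\le t<1$, the set $\{h>t\}$ is finite, contains $k$ and avoids $S$. The flow leaving it totals $F$ and is positive on each outgoing edge. Every edge with $f\ne0$ crosses the boundary of such a set, so $|f|\le F$. Hence $f$ is $N$-admissible, and Theorem 2(a) applies. ■

Let $S_r=\{i:\mathrm{dis}(k,i)\ge r\}$. An infinite graph is called $q$-parabolic if $\mathrm{Cap}_q(k,S_r)\to0$ [11]. Under Assumption 1, the extremal problem belongs to our class for a suitable $K$. Theorem 3 therefore shows that $\mathrm{Inf}(k,S_r)\to0$ for all problems satisfying Assumption 2 if and only if the graph is $q$-parabolic.

### B. Lattices

On $\mathbb Z^d$, put $\beta=(d-1)/(q-1)$ and

$$F_r=\Big(\sum_{j=1}^rj^{-\beta}\Big)^{1-q}\asymp\begin{cases}r^{d-q},&d<q,\\(\log 2r)^{1-q},&d=q,\\1,&d>q.\end{cases}$$

*Theorem 4:* Let $\mathbb G=\mathbb Z^d$ and $1<p<\infty$, $p\ne2$.

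(a) Under Assumptions 1 and 2, $\mathrm{Inf}(k,S_r)\lesssim F_r^{1/m}$. For the extremal problem, every single node $i$ at distance $r\ge1$ from $k$ has $\mathrm{Inf}(k,\{i\})\gtrsim F_r^{1/m}$.

(b) Let $0<\varepsilon<1$ and $r=\lceil\varepsilon^{-s/q}\rceil$. Under Assumptions 1 and 2, changing $(b,c)$ by at most $\varepsilon$ in sup norm changes the solution by $\lesssim F_r^{1/m}$ in sup norm. The extremal problem attains this order as $\varepsilon\to0$.

In particular, both spatial decay and uniform continuity in sup norm hold for the whole class if and only if $|1/p-1/2|\le1/d$. For $d<q$, the optimal Hölder exponent in sup norm is $\frac sm\left(1-\frac dq\right)$.

*Proof:* For the upper bounds, let

$$\zeta_v=\sum_{\mathrm{dis}(k,v)<j\le r}j^{-\beta}\Big/\sum_{j=1}^rj^{-\beta}.$$

There are $O(j^{d-1})$ edges between distances $j-1$ and $j$ from $k$, and $d-1-\beta q=-\beta$. Hence $\mathcal E(\zeta)\lesssim F_r$, and (8) gives the first bound in (a).

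In the setting of (b), (8) gives, for every $k$ and every radius $\rho\ge1$,

$$|x_k-x_k'|^m\lesssim\varepsilon^s\rho^d+F_\rho .$$

Take $\rho=r$ if $d<q$, $\rho=\lceil\sqrt r\rceil$ if $d=q$, and $\rho=1$ if $d>q$.

For the lower bounds, fix $i$ at distance $r$ from $k$. Choose $z$ uniformly in the real cube $k+[-r,r]^d$. Join $k$ to a lattice point nearest to $z$, and that point to $i$, by simple lattice paths staying within distance $O(1)$ of the segments $[k,z]$ and $[z,i]$. Let $\theta$ be the expected signed number of traversals of each edge. It is a unit flow from $k$ to $i$, supported within distance $O(r)$ of $k$.

The first path can visit a node at distance $j$ from $k$ only if $z$ lies in a cone of angle $O(1/(1+j))$. This has probability $O((1+j)^{1-d})$. The same argument applies to the second path, with $i$ in place of $k$. Thus

$$|\theta(u,v)|\lesssim(1+\mathrm{dis}(k,v))^{1-d}+(1+\mathrm{dis}(i,v))^{1-d},$$

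and $\sum|\theta|^{q'}\lesssim\sum_{j\le r}j^{-\beta}=F_r^{1-q'}$. It follows that $f=F_r\theta$ is $L$-admissible with strength $F_r$, where $L$ depends only on $p$ and $d$. Theorem 2(a) proves the second bound in (a).

For sharpness in (b), use the same flow with $r$ large. Let $g$ equal $1$ within distance $r/4$ of $k$, vanish beyond distance $r/2$, and have slope $O(1/r)$. Theorem 2 gives $|x_k-x_k'|\gtrsim F_r^{1/m}$.

If $d\ge q$, the bound $\lambda_v\lesssim1$ gives $\|b-b'\|_\infty\lesssim1/r$. Taking $r$ to be a large multiple of $1/\varepsilon$ proves the claim.

If $d<q$, then $|f|\lesssim F_rr^{1-d}\asymp r^{1-q}$ within distance $r/8$ of the region where $g$ varies. In that region Lemma 4(iii) gives $a_v\lesssim r^{-q/\nu}$ and $|y_e|\lesssim r^{-q/2}$; the remaining terms are exponentially small in $r$. For $p>2$ we have $1+q/\nu=q/2$, and for $p<2$ we have $1+q/2=q/p$. In both cases, $\|b-b'\|_\infty\lesssim r^{-q/s}$. Taking $r$ to be a large multiple of $\varepsilon^{-s/q}$ finishes the proof. ■

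### C. Truncation and Receding Horizon Control

Consider any rule that estimates $x_k$ from the data outside $S_r$. Its worst-case error is at least $\frac12\mathrm{Inf}(k,S_r)$, because it cannot distinguish data that agree outside $S_r$. Setting the unseen data to zero gives error at most $\mathrm{Inf}(k,S_r)$. By Theorem 3, spatial truncation thus has the best possible worst-case order, $\mathrm{Cap}_q(k,S_r)^{1/m}$.

When $\mathcal G=\mathcal I$, $c=0$ and $\mathcal A$ has finite range, Theorem 1 also allows us to put $Z_i'=\{0\}$ on $S_r$. The estimate then comes from a finite subproblem around $k$. On $\mathbb Z^d$ with $d<q$, the worst-case radius needed for accuracy $\varepsilon$ has order $\varepsilon^{-m/(q-d)}$. For $d>q$, no fixed radius achieves an error below a certain positive constant.

Finally, consider the plant $\psi(t+1)=\mathcal F\psi(t)+\mathcal Bu(t)$, with a fixed horizon $T$ and cost

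$$\sum_{t=0}^{T-1}\big(\|\mathcal W_1\psi(t+1)\|_p^p+\|\mathcal W_2u(t)\|_p^p\big).$$

The input at each node is restricted to a closed convex set containing $0$.

*Corollary 1:* Suppose that Assumption 1 holds, that these four operators have finite SD norm, and that $\mathcal W_2$ has a left inverse with finite SD norm. Let $k,S$ be as in Theorem 3. If two initial states in $\ell_p$ have sup norm at most $1$ and agree outside $S$, their optimal inputs at $k$ differ by at most $C\,\mathrm{Cap}_q(k,S)^{1/m}$. The constant also depends on $T$ and these SD norms.

*Proof:* Eliminating the states gives (2) with $\mathcal G=\mathcal I$ and $c=0$. The cost operator has an SD left inverse, supplied by that of $\mathcal W_2$. The vector $b$ is the image of $\psi(0)$ under an SD operator. Apply (8), and then (5), with $\zeta$ the minimizer in Definition 1. ■

For $p>2$ this order is attained with $T=1$, $\mathcal F=\frac12\mathcal I$, $\mathcal B=\mathcal A_+$ and identity weights. Indeed, the additional term $\|u\|_p^p$ contributes only $O(\delta^pF)$ at the test point in the proof of Theorem 2.

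## VII. CONCLUSIONS

The conjecture of [1], read as inheritance of the decay rate, is false for every $p\in(1,\infty)$ other than $2$. Nearest-neighbor couplings on $\mathbb Z$ already give only polynomial decay. Under our assumptions, a weaker locality holds exactly on $q$-parabolic graphs, with $1/q=|1/p-1/2|$, and the $q$-capacity gives its exact worst-case rate. On $\mathbb Z$ and $\mathbb Z^2$ this covers every such $p$. In higher dimensions it covers precisely the range between the Sobolev exponent and its conjugate.

Our upper bound does not cover constraint operators that are not onto, more slowly decaying couplings, or a matrix inequality involving the whole network.

## VIII. APPENDIX: PROOF OF LEMMA 4

Let $a_*$ be the smallest integer power of $\Lambda$ that is at least $F^{1/m}$. Let $\mu_v$ be the smallest integer power of $\Lambda$ that is at least $\bar f_v^{\,q'/\nu}$, with $\mu_v=0$ when $\bar f_v=0$. Define

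$$\hat a_v=\max\Big\{a_*\Lambda^{-\mathrm{dis}(k,v)},\ \max_u\mu_u\Lambda^{-\mathrm{dis}(u,v)}\Big\},\qquad a_v=\min\big\{\hat a_v,\ a_*\Lambda^{\mathrm{dis}(k,v)}\big\}.$$

Then $a_k=a_*$, and the first bound in (iii) holds. The function $\log_\Lambda a$ is integer valued. It is $1$-Lipschitz, since it is formed from maxima and minima of such functions.

We can therefore orient each edge as $(u,v)$ so that $a_u=\Lambda^ja_v$ for some $j\in\{0,1\}$. The corresponding row $e=(u,v,j)$ satisfies

$$(\mathcal Dw)_e=a_v\Big(\frac{w_u}{a_u}-\frac{w_v}{a_v}\Big).$$

Put $y_e=f(u,v)/a_v$ on these rows, and put $y=0$ on the other edge rows. On the node rows put $y_v=-\operatorname{div}f(v)/a_v$. This gives (ii) and $a_k|y_k|=F$. For every $w$, summation by parts gives

$$\langle y,\mathcal Dw\rangle=\sum_{\text{edges}}f(u,v)\Big(\frac{w_u}{a_u}-\frac{w_v}{a_v}\Big)-\sum_v\operatorname{div}f(v)\frac{w_v}{a_v}=0 .$$

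Hence (i) holds.

A row $e$ located at $v$ has $|y_e|\le N\bar f_v/a_v$. Moreover, $a_v\ge\min\{\bar f_v^{\,q'/\nu},\,F^{1/m}\Lambda^{\mathrm{dis}(k,v)}\}$. Since $1-q'/\nu=q'/2$ and $\bar f_v\le LF$,

$$|y_e|\lesssim\bar f_v^{\,q'/2}+F^{1-1/m}\Lambda^{-\mathrm{dis}(k,v)} .$$

As $m\ge2$ and $F\le L$, we have $F^{1-1/m}\lesssim F^{1/2}$. This completes (iii).

Finally, $\sum_v\bar f_v^{\,q'}\le2LF$. Raise the two bounds in (iii) to the powers $\nu$ and $2$, respectively, and sum using (10). We obtain

$$\|a\|_\nu^\nu\lesssim F^{\nu/m}+F,\qquad\|y\|_2^2\lesssim F .$$

Since $\nu\ge m$ and $F\le L$, this proves (iv). ■
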